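\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bP}{\mathbf P}
\newcommand{\W}{\mathbb W}
\newcommand{\C}{\mathscr C}
\newcommand{\F}{\mathscr F}
\newcommand{\Law}{\mathscr L}
\newcommand{\vv}{\varepsilon}
\newcommand{\dd}{\delta}
\newcommand{\rd}{\mathrm d}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tv}{\mathrm{var}}

\title{\bf The fastest estimation rate for monotone path-dependent McKean-Vlasov SDEs with H\"older drifts via discrete-time observations}
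\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren and Wu obtained the rate $\vv$ for a least squares estimator in monotone path-dependent McKean-Vlasov SDEs with noise of size $\vv$. We determine how far this rate can be improved when the drift is locally $\gamma$-H\"older in the path, $0<\gamma<1$, and Lipschitz in the parameter, and the diffusion coefficient is Lipschitz and non-degenerate. (i) For every such equation, no estimator based on $n$ equidistant observations has a better minimax rate than
$$\vv\big/\sqrt{n\log(1+N/n)},\qquad N:=\vv^{-2(1-\gamma)/(1+\gamma)}.$$
If the diffusion coefficient depends on the law, we assume here that $n\log(1/\vv)\le\vv^{-4/(1+\gamma)}$. (ii) For every $(\vv,n)$ this rate, logarithm included, is attained by a five-dimensional equation with additive noise and a time-dependent drift chosen according to $(\vv,n)$. Time-homogeneous drifts attain $\vv/\sqrt{n\wedge N}$. (iii) Along a subsequence of any prescribed sequence $(\vv_j,n_j)$ with $\vv_j\to0$, one fixed equation attains the rate, while the error of least squares is of exact order $\vv$.
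\end{abstract}

\section{Introduction and main results}

Let us first fix the notation. Given $r_0,T>0$, the space $\C:=C([-r_0,0];\R^d)$ carries the uniform norm $\|\cdot\|_\infty$, and vectors of $\R^d$ are identified with constant paths. The segment of a path $X$ at time $t$ is $X_t:=X(t+\cdot)\in\C$. We write $\mathcal P_2(\C)$ for the probability measures $\mu$ on $\C$ with $|\mu|_2:=\mu(\|\cdot\|_\infty^2)^{1/2}<\infty$, and $\W_2$ for the quadratic Wasserstein distance. The law of a random variable $Z$ is $\Law_Z$, and $\|Z\|_k$ is its $L^k$-norm. Relative entropy is denoted by $\Ent$, and $\|\mu-\nu\|_{\tv}:=\sup_A|\mu(A)-\nu(A)|$. The parameter set $\Theta\subset\R^p$ is bounded, open and convex.

Drift estimation for SDEs with small noise is a classical subject, and in regular models the error is of the order $\vv$ of the noise; see \cite{K94,SU}, and \cite{NS} for equations with memory. Faster rates are known in two situations. One is a drift which is singular in the parameter: a cusp of order $\kappa<1/2$ can be located at rate $\vv^{2/(1+2\kappa)}$ \cite{K19}. The other is a growing time horizon, treated for McKean-Vlasov SDEs in \cite{GL}. In this paper the horizon is fixed and the drift is Lipschitz in the parameter.

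Ren and Wu \cite{RW} studied path-dependent McKean-Vlasov SDEs under the monotone condition ({\bf A1}) below. Working with a tamed Euler-Maruyama scheme, they proved that a least squares estimator (LSE) is asymptotically normal at rate $\vv$. They put forward H\"older continuous drifts as a motivation for the monotone framework, although their condition (B1) requires the drift to be locally Lipschitz in the path and Lipschitz in the law. For H\"older drifts without distribution dependence, asymptotic normality of the LSE was later obtained in \cite{HXZ}.

It is natural to ask how much better than $\vv$ one can do in this framework. If the drift is Lipschitz in the law and the noise does not depend on the law, Girsanov's theorem shows that no improvement is possible. However, ({\bf A1}) allows the drift to be very sensitive to the law wherever it is strongly contracting in space, and a H\"older drift may contract at an unbounded rate. We find the exact order of the largest possible gain.

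Consider, for $\vv\in(0,1)$ and an $m$-dimensional Brownian motion $B$,
\begin{equation}\label{sde}
\rd X(t)=b(t,X_t,\Law_{X_t},\theta)\rd t+\vv\,\sigma(t,X_t,\Law_{X_t})\rd B(t),\quad t\in[0,T],\qquad X_0=\xi\in\C .
\end{equation}
The coefficients are Borel, and continuous in the path and the law; in \cite{RW} they do not depend on $t$. Fix $\gamma\in(0,1)$, $K>0$ and $q\ge0$. We assume that $\|\xi\|_\infty\le K$ and that, for all values of the arguments,
\begin{enumerate}
\item[({\bf A1})] $\langle\zeta(0)-\zeta'(0),b(t,\zeta,\mu,\theta)-b(t,\zeta',\nu,\theta)\rangle\le K\{\|\zeta-\zeta'\|_\infty^2+\W_2(\mu,\nu)^2\}$;
\item[({\bf A2})] $\|\sigma(t,\zeta,\mu)-\sigma(t,\zeta',\nu)\|^2\le K\{\|\zeta-\zeta'\|_\infty^2+\W_2(\mu,\nu)^2\}$;
\item[({\bf H1})] $|b(t,0,\mu,\theta)|+\|\sigma(t,0,\mu)\|\le K(1+|\mu|_2)$, and
$$|b(t,\zeta,\mu,\theta)-b(t,\zeta',\mu,\theta')|\le K(1+\|\zeta\|_\infty+\|\zeta'\|_\infty+|\mu|_2)^q\{\|\zeta-\zeta'\|_\infty^\gamma+|\theta-\theta'|\};$$
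\item[({\bf H2})] $\sigma\sigma^*$ is invertible and $\|(\sigma\sigma^*)^{-1}(t,\zeta,\mu)\|\le K(1+\|\zeta\|_\infty+|\mu|_2)^q$.
\end{enumerate}
Here ({\bf A1}) and ({\bf A2}) are the standing assumptions of \cite{RW}, and ({\bf H1}) and ({\bf H2}) replace the local Lipschitz conditions (B1)--(B3) there. By \cite[Theorem 3.1]{HRW}, under ({\bf A1}), ({\bf A2}) and ({\bf H1}) the equation has a unique strong solution from any initial time and segment, and uniqueness in law holds.

The solution is observed at the times $t_k:=k\dd$, $k=1,\dots,n$, where $\dd:=T/n$. Let $\bP_\theta$ be the law of $(X(t_1),\dots,X(t_n))$. An estimator is a Borel function of this vector, and it may depend on $\vv$ and on the coefficients. Set
\begin{equation}\label{rate}
N:=\vv^{-\frac{2(1-\gamma)}{1+\gamma}},\qquad \rho_{n,\vv}:=\frac{\vv}{\sqrt{n\log(1+N/n)}} .
\end{equation}
Thus $\rho_{n,\vv}$ is of order $\vv/\sqrt{n\log(1/\vv)}$ when $n\le N^a$ for a fixed $a<1$. It is of order $\vv^{2/(1+\gamma)}$ when $n\ge N$.

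Our first result is a lower bound which holds for every equation in the class and near every value of the parameter.

\begin{thm}\label{th1}
Assume $({\bf A1})$, $({\bf A2})$, $({\bf H1})$ and $({\bf H2})$. There are $c_0,\vv_0>0$, depending only on $d,m,\gamma,K,q,T,r_0$, with the following property. Let $\vv\le\vv_0$ and $n\ge1$. If $\sigma$ depends on the law, suppose also that
\begin{equation}\label{restr}
n\log(1/\vv)\le\vv^{-4/(1+\gamma)}.
\end{equation}
Then $\|\bP_\theta-\bP_{\theta'}\|_{\tv}\le1/2$ whenever $|\theta-\theta'|\le c_0\rho_{n,\vv}$. For such $\theta,\theta'$, every estimator $\hat\theta$ satisfies
\begin{equation}\label{lecam}
\max_{\vartheta\in\{\theta,\theta'\}}\bP_\vartheta\Big(|\hat\theta-\vartheta|\ge\tfrac12|\theta-\theta'|\Big)\ge\frac14 .
\end{equation}
If $\sigma$ does not depend on the law, the same holds when the whole path is observed, with $\vv^{2/(1+\gamma)}$ in place of $\rho_{n,\vv}$.
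\end{thm}

To show that the bound is sharp, take $d=m=5$, $\xi=0$, $\sigma$ the identity matrix, and $\Theta$ an interval. Index the coordinates by $0,\dots,4$, and put
$$r_1:=r_0\wedge\frac T4,\qquad \mathfrak m(\mu):=\frac1{r_1}\int_\C\big(\zeta^0(0)-\zeta^0(-r_1)\big)\mu(\rd\zeta).$$
We consider systems of the form
\begin{equation}\label{sys}
\begin{split}
\rd X^0(t)&=\theta\,\rd t+\vv\,\rd B^0(t),\\
\rd X^l(t)&=F^l\big(t,X^l(t),\mathfrak m(\Law_{X_t})\big)\rd t+\vv\,\rd B^l(t),\qquad l=1,\dots,4,
\end{split}
\end{equation}
with bounded functions $F^l$ that do not involve $\theta$. The second result reads as follows.

\begin{thm}\label{th2}
There are $K,C>0$, depending only on $\gamma,T,r_0,\Theta$, such that for every $\vv\in(0,1)$ and $n\ge1$ one can find a system \eqref{sys} satisfying $({\bf A1})$, $({\bf A2})$, $({\bf H1})$, $({\bf H2})$ with constants $K$ and $q=0$, and an estimator $\hat\theta_{n,\vv}$, for which
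\begin{equation}\label{up1}
\sup_{\theta\in\Theta}\E_\theta|\hat\theta_{n,\vv}-\theta|\le C\rho_{n,\vv}.
\end{equation}
One can also find such a system with $F^1,\dots,F^4$ independent of $t$, and an estimator, for which
\begin{equation}\label{up2}
\sup_{\theta\in\Theta}\E_\theta|\hat\theta_{n,\vv}-\theta|\le C\vv/\sqrt{n\wedge N}.
\end{equation}
\end{thm}

Compared with earlier work, three points are new.
\begin{itemize}
\item[(i)] A drift which is affine in the parameter, with additive noise and a fixed horizon, can allow a rate faster than $\vv$. The best exponent under the monotone condition is then $2/(1+\gamma)$, and time-homogeneous equations reach it.
\item[(ii)] The entropy estimate \cite[Theorem 2.2]{HRW} for \eqref{sde} needs a drift which is Lipschitz in the path and the law, and a diffusion coefficient which depends only on time and the present state. Theorem \ref{th1} needs neither. The main step is that monotonicity makes a H\"older drift Lipschitz in the law on average along the solution, up to a negligible error (Lemma \ref{avg}).
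\item[(iii)] One observation carries information at most of order $\vv^{-2}\log(1+N/n)$, and the logarithm is necessary. A monotone drift can record the parameter, with almost uncorrelated errors, at logarithmically many spatial scales of a single observed value (Lemma \ref{ideal}).
\end{itemize}
Several of the tools are borrowed. Coupling by change of measure with a feedback that grows near the terminal time is due to Wang \cite{W11}, and so is its shifted version \cite{W14}. We also use Khasminskii's moment argument for additive functionals, Le Cam's two-point method \cite[Chapter 2]{Ts}, and martingale estimating functions \cite{BS}. Recovering a number from a coarse and a fine phase is a familiar device in signal processing.

The systems in Theorem \ref{th2} vary with $(\vv,n)$. The next example shows that Theorem \ref{th1} cannot be improved for fixed equations either, even if $c_0$ and $\vv_0$ may depend on the equation.

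\begin{exa}\label{exa}
Let $(\vv_j,n_j)_{j\ge1}$ be any sequence with $\vv_j\to0$. There is one system \eqref{sys}, satisfying $({\bf A1})$, $({\bf A2})$, $({\bf H1})$ and $({\bf H2})$, such that along a subsequence suitable estimators obey
$$\sup_{\theta\in\Theta}\E_\theta|\hat\theta_{n_j,\vv_j}-\theta|=O(\rho_{n_j,\vv_j}).$$
There is also a time-homogeneous system for which this holds with the rate in \eqref{up2}. In both systems the Euler-Maruyama least squares contrast, which needs no taming because the drift is bounded, is minimized over $\R$ at $X^0(T)/T=\theta+\vv B^0(T)/T$.
\end{exa}

\begin{rem}
Some restriction such as \eqref{restr} is needed when $\sigma$ depends on the law, since the quadratic variation may then determine $\theta$ exactly. For small $\vv$, \eqref{restr} allows every $n\le\vv^{-2}$, and so it covers the transition at $n=N$. We do not know whether the logarithm can be attained by time-homogeneous equations.
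\end{rem}

Section \ref{sec2} contains the proof of Theorem \ref{th1}, Section \ref{sec3} that of Theorem \ref{th2}, and Section \ref{sec4} that of Example \ref{exa}. The letter $c$ denotes positive constants which may differ between occurrences. They depend only on the quantities listed in the theorem being proved.

\section{Proof of Theorem \ref{th1}}\label{sec2}

Fix $\theta,\theta'\in\Theta$, and put $h:=|\theta-\theta'|$ and $\tau:=1/N$. The choice of $N$ means that
\begin{equation}\label{tau}
\vv^{\gamma-1}\tau^{(1+\gamma)/2}=1 .
\end{equation}
Let $X,X'$ solve \eqref{sde} with parameters $\theta,\theta'$ and the same Brownian motion. By It\^o's formula and the Burkholder-Davis-Gundy (BDG) and Gronwall inequalities, ({\bf A1}), ({\bf A2}) and ({\bf H1}) bound every moment of $\sup_t(|X(t)|+|X'(t)|)$, uniformly in $\vv,\theta,\theta'$. Hence
$$\E|b(t,X'_t,\Law_{X'_t},\theta)-b(t,X'_t,\Law_{X'_t},\theta')|^2\le ch^2,$$
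and the same argument applied to $X-X'$ gives $\E\sup_t|X(t)-X'(t)|^2\le ch^2$. For $v\in[0,1]$, let $\mu_t^v$ be the law of $(1-v)X_t+vX_t'$. Then $|\mu_t^v|_2\le c$ and $\W_2(\mu_t^v,\mu_t^{v'})\le ch|v-v'|$.

We first reduce to bounded coefficients. Choose a constant $R$ such that each of $X,X'$ leaves the ball of radius $R$ with probability at most $1/16$. Let $\chi(\zeta):=1\wedge(R+1-\|\zeta\|_\infty)^+$, and let $\Pi$ be the radial retraction of $\C$ onto its ball of radius $R$. Set
\begin{gather*}
b_v(t,\zeta):=\chi(\zeta)b(t,\zeta,\mu_t^v,\theta),\qquad b'(t,\zeta):=\chi(\zeta)b(t,\zeta,\mu_t^1,\theta'),\\
\sigma_v(t,\zeta):=\sigma(t,\Pi\zeta,\mu_t^v).
\end{gather*}
For $\|\zeta'\|_\infty\le\|\zeta\|_\infty$ we write, with the other arguments suppressed,
$$\chi(\zeta)b(\zeta,\mu)-\chi(\zeta')b(\zeta',\nu)=\chi(\zeta)\{b(\zeta,\mu)-b(\zeta',\nu)\}+\{\chi(\zeta)-\chi(\zeta')\}b(\zeta',\nu).$$
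The last term vanishes unless $\|\zeta'\|_\infty\le R+1$. It follows that $b_v$ and $b'$ are bounded and $\gamma$-H\"older in $\zeta$, and that for a constant $K_1$,
\begin{gather}
\langle\zeta(0)-\zeta'(0),b_v(t,\zeta)-b_{v'}(t,\zeta')\rangle\le K_1\{\|\zeta-\zeta'\|_\infty^2+h^2(v-v')^2\},\label{mono}\\
|b'-b_1|+\|\sigma_1-\sigma_0\|\le ch.\label{close}
\end{gather}

Call a pair $(\beta,\varsigma)$ of functions of $(t,\zeta)$ \emph{admissible} if $\beta$ is bounded, $\gamma$-H\"older in $\zeta$ and satisfies ({\bf A1}), $\varsigma$ is bounded and Lipschitz in $\zeta$, and $(\varsigma\varsigma^*)^{-1}$ is bounded, all with constants $c$. Its \emph{solution} is that of
\begin{equation}\label{frozen}
\rd U(t)=\beta(t,U_t)\rd t+\vv\,\varsigma(t,U_t)\rd B(t),
\end{equation}
with $U_0=\xi$ unless stated otherwise. We write $\bP_U$ for the law of $(U(t_1),\dots,U(t_n))$. The pairs $(b_0,\sigma_0)$ and $(b',\sigma_1)$ are admissible. Their solutions coincide with $X$ and $X'$, respectively, outside events of probability at most $1/16$.

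We shall use the following standard form of Girsanov's theorem. If $Y$ has the same initial segment as $U$ and solves \eqref{frozen} with an additional adapted drift $g(t)$, then
\begin{equation}\label{gir}
2\|\Law_Y-\Law_U\|_{\tv}^2\le\Ent(\Law_Y|\Law_U)\le c\,\vv^{-2}\,\E\int|g(t)|^2\rd t .
\end{equation}
The first inequality is Pinsker's. For the second, one absorbs $\vv^{-1}\varsigma^*(\varsigma\varsigma^*)^{-1}g$ into the Brownian motion up to the time when $\int|g|^2$ reaches a given level, uses uniqueness in law, and removes the level by lower semicontinuity of the entropy.

Let $G_\eta$ be the centered Gaussian law on $\R^{nd}$ with covariance $\vv^2\eta$ times the identity. For random vectors $A,A'$ in $\R^{nd}$,
\begin{equation}\label{gauss}
\|\Law_A*G_\eta-\Law_{A'}*G_\eta\|_{\tv}\le\frac{\E|A-A'|}{\vv\sqrt\eta}.
\end{equation}

In the next two lemmas, $t_k=t_0+k\dd$, $0\le k\le n$, may be any equidistant grid in $[0,T]$. For $\eta\in(0,\dd]$ we set
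$$s(t):=t_k-t+\eta\quad\text{for }t\in[t_{k-1},t_k),\qquad L_\eta:=\log(1+\dd/\eta).$$
All our couplings use a feedback of strength $1/s(t)$. The lemma below bounds both its cost and its error.

\begin{lem}\label{feed}
Let $y\ge0$ be absolutely continuous, with $y(t_0)=0$ and $y'\le-2y/s+\psi$ for an integrable function $\psi$. Then
$$\int_{t_0}^{t_n}\frac{y}{s^2}\,\rd t+\frac1{2\eta}\sum_{k=1}^ny(t_k)\le\int_{t_0}^{t_n}\frac\psi s\,\rd t .$$
\end{lem}

\begin{proof}
On $(t_{k-1},t_k)$ we have $(y/s)'\le-y/s^2+\psi/s$. Therefore
$$\int_{t_{k-1}}^{t_k}\frac y{s^2}\,\rd t+\frac{y(t_k)}\eta-\frac{y(t_{k-1})}{\dd+\eta}\le\int_{t_{k-1}}^{t_k}\frac\psi s\,\rd t.$$
Sum over $k$ and use $\dd+\eta\ge2\eta$.
\end{proof}

The next lemma shifts a solution approximately by prescribed amounts at the grid points. We write $[\beta]_\gamma$ for the H\"older constant of $\beta$ in $\zeta$.

\begin{lem}\label{shift}
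Let $U$ be the solution of an admissible pair $(\beta,\varsigma)$, started at time $t_0$ from any deterministic segment, and let $z=(z_1,\dots,z_n)\in\R^{nd}$. There is a process $Y$ with the same initial segment such that
\begin{gather*}
\E\sup_{t\le t_n}|Y(t)-U(t)|^2\le c|z|^2,\qquad \sum_{k=1}^n\E|Y(t_k)-U(t_k)-z_k|^2\le c\,\eta\,\vv^2nL_\eta|z|^2,\\
\Ent(\Law_Y|\Law_U)\le c\Big\{\frac{[\beta]_\gamma^2|z|^{2\gamma}}{\vv^2}+\frac{|z|^2}{\vv^2\dd}+nL_\eta|z|^2\Big\}.
\end{gather*}
\end{lem}

\begin{proof}
Let $\bar z(t)$ vanish for $t\le t_0$ and interpolate the values $\bar z(t_k)=z_k$ linearly. Let $D$ vanish for $t\le t_0$ and solve the Lipschitz equation
$$\rd D(t)=-\frac{D(t)}{s(t)}\rd t+\vv\{\varsigma(t,U_t+\bar z_t+D_t)-\varsigma(t,U_t)\}\rd B(t).$$
Put $Y:=U+\bar z+D$. The feedback contributes a nonpositive term to $\rd|D|^2$, so the BDG and Gronwall inequalities give $\E\sup_t|D(t)|^2\le c|z|^2$. Thus Lemma \ref{feed} applies to $y=\E|D|^2$ with $\psi=c\vv^2|z|^2$, and
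$$\E\int_{t_0}^{t_n}\frac{|D|^2}{s^2}\rd t+\frac1{2\eta}\sum_{k=1}^n\E|D(t_k)|^2\le c\,\vv^2nL_\eta|z|^2 .$$
This proves the first two bounds. The process $Y$ solves \eqref{frozen} with the additional drift $\beta(t,U_t)-\beta(t,Y_t)+\bar z'(t)-D(t)/s(t)$, and $\int|\bar z'|^2\le4|z|^2/\dd$. The last bound follows from \eqref{gir}.
\end{proof}

We return to the grid $t_k=kT/n$. Since the noise is path-dependent, our couplings do not meet exactly at the grid points. The following lemma shows that approximate meeting is enough.

\begin{lem}\label{denoise}
If $U$ is the solution of an admissible pair and $\eta\le\dd$, then
$$\|\bP_U*G_\eta-\bP_U\|_{\tv}\le c\,\vv^{-1}n\,\eta^{\gamma/2}.$$
\end{lem}

\begin{proof}
By Lemma \ref{shift}, \eqref{gir} and \eqref{gauss}, the total variation distance between $\bP_U*G_\eta$ and its translate by $z$ is at most
$$c\big\{\vv^{-1}|z|^\gamma+\vv^{-1}\sqrt n\,|z|+\sqrt{nL_\eta}\,|z|\big\}.$$
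Integrate with respect to $G_\eta(\rd z)$, under which $|z|^2$ has mean $nd\vv^2\eta$. Since $\eta^{1-\gamma}L_\eta\le c$, we get
$$\|\bP_U*G_{2\eta}-\bP_U*G_\eta\|_{\tv}\le c\big\{\vv^{-1}(n\eta)^{\gamma/2}+n\sqrt\eta\,(1+\sqrt{L_\eta})\big\}\le c\,\vv^{-1}n\,\eta^{\gamma/2}.$$
Apply this with $2^{-j}\eta$, $j\ge1$, and sum. The claim follows because $\bP_U*G_{2^{-j}\eta}\to\bP_U$ weakly, and total variation is lower semicontinuous under weak convergence.
\end{proof}

Next we bound the sensitivity of the drift to the law by its rate of contraction in space.

\begin{lem}\label{point}
Fix $t$ and a unit vector $e\in\R^d$, and put $\varphi_v(\zeta):=\langle e,b_v(t,\zeta)\rangle$. For all $\zeta\in\C$ and $\kappa>0$,
$$|\varphi_1(\zeta)-\varphi_0(\zeta)|^2\le c\kappa^{2\gamma}+8K_1h^2\int_0^1\Big\{K_1+\frac{\varphi_v(\zeta)-\varphi_v(\zeta+\kappa e)}\kappa\Big\}\rd v .$$
\end{lem}

\begin{proof}
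Let $\Psi(x,v):=\kappa^{-1}\int_x^{x+\kappa}\varphi_v(\zeta+ye)\rd y-K_1x$. Both $\Psi$ and $\partial_x\Psi$ are continuous on $\R\times[0,1]$. Averaging \eqref{mono} gives
\begin{equation}\label{two}
x\{\Psi(x,v')-\Psi(0,v)\}\le K_1h^2(v'-v)^2 .
\end{equation}
The integrand in the statement is $a(v):=-\partial_x\Psi(0,v)$, which is nonnegative by \eqref{two} with $v'=v$. Fix $\lambda>0$ and take $x=\pm\lambda|v'-v|$ in \eqref{two}. As $v'\to v$ we have $\Psi(x,v')=\Psi(0,v')-xa(v)+o(|v'-v|)$. Hence
$$\limsup_{v'\to v}\frac{|\Psi(0,v')-\Psi(0,v)|}{|v'-v|}\le\frac{K_1h^2}\lambda+\lambda a(v)\qquad\text{for every }v\in[0,1].$$
So $\Psi(0,\cdot)$ is Lipschitz. Integrating in $v$ and optimizing in $\lambda$ yields
$$|\Psi(0,1)-\Psi(0,0)|^2\le4K_1h^2\int_0^1a(v)\rd v.$$
Finally, $|\Psi(0,v)-\varphi_v(\zeta)|\le c\kappa^\gamma$.
\end{proof}

The contraction rate in Lemma \ref{point} may be unbounded as $\kappa\to0$, but the noise averages it to order $N$. This is the key estimate of the section.

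\begin{lem}\label{avg}
Let $U$ be the solution of an admissible pair $(\beta,\varsigma)$. For every interval $[T_0,T_1]\subset[0,T]$ of length at most $\tau$,
$$\E\int_{T_0}^{T_1}|b_1-b_0|^2(t,U_t)\,\rd t\le c(h^2+\vv^4\tau).$$
\end{lem}

\begin{proof}
By the Markov property of the segment process, we may start $U$ at time $T_0$ from a deterministic segment. Let $x$ solve $x'(t)=\beta(t,x_t)$ from the same segment, and consider the equation with deterministic drift
\begin{equation}\label{Z}
\rd Z(t)=x'(t)\rd t+\vv\,\varsigma(t,Z_t)\rd B(t).
\end{equation}

\emph{Step 1.} Start $Z$ at any time $t_0\in[T_0,T_1)$ from any deterministic segment, and fix $t\in(t_0,T_1]$. Put $\ell:=\vv\sqrt{t-t_0}\le\vv$ and $\kappa:=\vv^{2/\gamma}$. We claim that each function $\varphi=\varphi_v$ of Lemma \ref{point} satisfies
\begin{equation}\label{claim}
\E\{\varphi(Z_t)-\varphi(Z_t+\kappa e)\}\le c\,\kappa\,\ell^{\gamma-1}.
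\end{equation}
For $\kappa\ge\ell$ this follows from H\"older continuity, so let $\kappa<\ell$. Apply Lemma \ref{shift} to $Z$, on the grid $\{t_0,t\}$, with $z=2\kappa e$ and $\eta=\kappa^{2/\gamma}\le t-t_0$. The drift in \eqref{Z} has H\"older constant zero, and $L_\eta\le c\log(2/\vv)\le c\vv^{-2}\le c\ell^{-2}$. We obtain a process $Y$ such that, with $D:=Y(t)-Z(t)-2\kappa e\in\R^d$,
\begin{equation}\label{three}
\E\|Y_t-Z_t\|_\infty^2\le c\kappa^2,\qquad \E|D|^2\le c\kappa^{2/\gamma},\qquad \Ent(\Law_Y|\Law_Z)\le c\kappa^2\ell^{-2}.
\end{equation}
The left side of \eqref{claim} equals $\Lambda_1+\Lambda_2+\Lambda_3$, where
\begin{gather*}
\Lambda_1:=\E\{\varphi(Z_t)-\varphi(Y_t)\},\qquad\Lambda_2:=\E\{\varphi(Y_t)-\varphi(Y_t-D)\},\\
\Lambda_3:=\E\{\varphi(Y_t-D)-\varphi(Z_t+\kappa e)\}.
\end{gather*}
Let $\bar\zeta$ be the segment at time $t$ which is obtained from $Z$ by deleting the noise on $[t_0,t]$. It is deterministic, and $\E\|Z_t-\bar\zeta\|_\infty^2+\E\|Y_t-\bar\zeta\|_\infty^2\le c\ell^2$. The entropy dominates the squared Hellinger distance, so the Cauchy-Schwarz inequality gives
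$$\Lambda_1^2\le2\Ent(\Law_Y|\Law_Z)\big\{\E|\varphi(Z_t)-\varphi(\bar\zeta)|^2+\E|\varphi(Y_t)-\varphi(\bar\zeta)|^2\big\}\le c\kappa^2\ell^{2\gamma-2}.$$
Next, $\Lambda_2\le c\,\E|D|^\gamma\le c\kappa$. Finally, the endpoints of the segments $Y_t-D$ and $Z_t+\kappa e$ differ by exactly $\kappa e$. Hence \eqref{mono} and \eqref{three} give
$$\Lambda_3\le K_1\kappa^{-1}\E\|Y_t-D-Z_t-\kappa e\|_\infty^2\le c\kappa.$$
Since $\ell\le1$, this proves \eqref{claim}.

\emph{Step 2.} Apply Lemma \ref{point} with each coordinate vector, together with \eqref{claim}. This gives
$$\E|b_1-b_0|^2(t,Z_t)\le c\vv^4+ch^2\vv^{\gamma-1}(t-t_0)^{(\gamma-1)/2}.$$
Let $A(t_0):=\int_{t_0}^{T_1}|b_1-b_0|^2(t,Z_t)\rd t$. By \eqref{tau}, $\E A(t_0)\le c(h^2+\vv^4\tau)$, uniformly in $t_0$ and in the starting segment. From now on, start $Z$ at time $T_0$ from the same segment as $U$. By the Markov property,
\begin{equation}\label{khas}
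\E A(T_0)^2=2\,\E\int_{T_0}^{T_1}|b_1-b_0|^2(t,Z_t)\,\E(A(t)|\F_t)\,\rd t\le c(h^2+\vv^4\tau)^2 .
\end{equation}

\emph{Step 3.} Put $g(t):=\vv^{-1}\varsigma^*(\varsigma\varsigma^*)^{-1}(t,Z_t)\{\beta(t,Z_t)-\beta(t,x_t)\}$. By \eqref{tau},
$$\int_{T_0}^{T_1}|g|^2\rd t\le c\Big(\frac{\sup_{T_0\le t\le T_1}|Z(t)-x(t)|}{\vv\sqrt\tau}\Big)^{2\gamma}.$$
The ratio in parentheses has uniformly Gaussian tails, because $\varsigma$ is bounded. As $\gamma<1$, it follows that $\E\exp(6\int|g|^2\rd t)\le c$. Therefore
$$\mathcal E:=\exp\Big(\int_{T_0}^{T_1}\langle g,\rd B\rangle-\frac12\int_{T_0}^{T_1}|g|^2\rd t\Big)$$
has mean one and $\E\mathcal E^2\le c$. Under $\mathcal E\,\PP$, the process $Z$ has the law of $U$. So the expectation in the statement equals $\E(\mathcal EA(T_0))$, and we conclude by \eqref{khas} and the Cauchy-Schwarz inequality.
\end{proof}

Using Lemma \ref{avg} on the whole of $[0,T]$ would be wasteful when $n<N$. We use it only on the windows
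$$\mathcal W:=\bigcup_{k=1}^n[t_k-(\tau\wedge\dd),t_k],$$
and rely on monotonicity elsewhere. Define $b'':=b_0$ for $t\in\mathcal W$ and $b'':=b_1$ for $t\notin\mathcal W$. For the rest of this section, $U,U',U''$ are the solutions of the admissible pairs $(b_0,\sigma_0)$, $(b',\sigma_1)$, $(b'',\sigma_1)$, respectively.

\begin{lem}\label{couple}
For $\eta\le\dd$,
$$\|\bP_U*G_\eta-\bP_{U''}*G_\eta\|_{\tv}^2\le ch^2\big\{\vv^{-2}n\log^+(\dd/\tau)+(\vv^{-2}+n)L_\eta\big\}.$$
\end{lem}

\begin{proof}
Let $Y_0=\xi$ and
$$\rd Y(t)=\Big\{b''(t,Y_t)-\frac{Y(t)-U(t)}{s(t)}\Big\}\rd t+\vv\,\sigma_1(t,Y_t)\rd B(t).$$
The system for $(U,Y)$ is monotone, and so it is well posed. Put $D:=Y-U$ and $D^*:=\sup_{t\le T}|D(t)|$. By \eqref{mono} and \eqref{close},
\begin{equation}\label{ito}
\rd|D(t)|^2\le\Big\{-\frac{2|D(t)|^2}{s(t)}+c\big(\|D_t\|_\infty^2+h^2\mathbf 1_{\{t\notin\mathcal W\}}+\vv^2h^2\big)\Big\}\rd t+\rd M(t),
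\end{equation}
where $M$ is a martingale with $\rd\langle M\rangle(t)\le c\vv^2|D(t)|^2(\|D_t\|_\infty^2+h^2)\rd t$. Dropping the negative term, we first get $\|D^*\|_2\le ch$ from the BDG and Gronwall inequalities.

We now improve this bound. Since $2/s\ge1/\dd$, \eqref{ito} implies
$$|D(t)|^2\le c\dd\big((D^*)^2+h^2\big)+\int_0^te^{-(t-r)/\dd}\rd M(r).$$
By integration by parts, the last integral is at most $2\sup_r|M(r)|$. By the BDG inequality,
$$\E\sup_r|M(r)|\le c\vv\,\E\{D^*(D^*+h)\}\le c\vv h\|D^*\|_2.$$
Thus $\|D^*\|_2^2\le c\dd h^2+c\vv h\|D^*\|_2$, which gives $\|D^*\|_2^2\le ch^2(\dd+\vv^2)$.

Taking expectations in \eqref{ito}, we may apply Lemma \ref{feed} with $\psi=ch^2(\mathbf 1_{\{t\notin\mathcal W\}}+\dd+\vv^2)$. Therefore
$$\E\int_0^T\frac{|D|^2}{s^2}\rd t+\frac1{2\eta}\sum_{k=1}^n\E|D(t_k)|^2\le ch^2n\big\{\log^+(\dd/\tau)+(\dd+\vv^2)L_\eta\big\}.$$
By \eqref{gir}, $\|\bP_Y-\bP_{U''}\|^2_{\tv}$ is at most $c\vv^{-2}$ times the first term on the left. By \eqref{gauss}, $\|\bP_Y*G_\eta-\bP_U*G_\eta\|^2_{\tv}$ is at most $c\vv^{-2}$ times the second. As $n\dd=T$, the lemma follows.
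\end{proof}

We can now combine these estimates.

\begin{proof}[Proof of Theorem \ref{th1}]
The set $\mathcal W$ is covered by at most $c(n\wedge N)$ intervals of length at most $\tau$. By \eqref{gir}, \eqref{close} and Lemma \ref{avg} applied to $U'$,
\begin{equation}\label{win}
\begin{split}
\|\Law_{U'}-\Law_{U''}\|_{\tv}^2&\le c\vv^{-2}\Big\{h^2+\E\int_{\mathcal W}|b_1-b_0|^2(t,U'_t)\rd t\Big\}\\
&\le c\{h^2\vv^{-2}(n\wedge N)+\vv^2\}\le c\{h^2\rho_{n,\vv}^{-2}+\vv^2\}.
\end{split}
\end{equation}
We claim that, for small $\vv$,
\begin{equation}\label{rest}
\|\bP_U-\bP_{U''}\|_{\tv}\le c(\vv+h/\rho_{n,\vv}).
\end{equation}
If $\sigma$ does not depend on the law and $n\ge TN$, then $\mathcal W=[0,T]$ and $U''=U$, so there is nothing to prove.

Otherwise, either $n<TN$ or \eqref{restr} holds. Note that $N\le\vv^{-2}$, and that \eqref{restr} reads $n\log(1/\vv)\le\vv^{-2}N$. So $n\le c\vv^{-4}$ in both cases. Take $\eta:=(\vv^2/n)^{2/\gamma}$. For small $\vv$ we have $\eta\le\dd$ and $L_\eta\le c\log(1/\vv)$. Lemmas \ref{denoise} and \ref{couple} give
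$$\|\bP_U-\bP_{U''}\|_{\tv}^2\le c\vv^2+ch^2\big\{\vv^{-2}n\log^+(TN/n)+\vv^{-2}\log(1/\vv)+n\log(1/\vv)\big\}.$$
The first term in braces is at most $c\rho_{n,\vv}^{-2}$. So is the second, since
$$\log(1/\vv)\le c\log(1+N)\le cn\log(1+N/n).$$
If $n\le(T\vee1)N$, the third term is at most $c$ times the second. If $n>(T\vee1)N$, then \eqref{restr} bounds it by $\vv^{-2}N\le c\rho_{n,\vv}^{-2}$. This proves \eqref{rest}.

Recalling the localization, we deduce from \eqref{win} and \eqref{rest} that
$$\|\bP_\theta-\bP_{\theta'}\|_{\tv}\le\tfrac18+c(\vv+h/\rho_{n,\vv}).$$
This is at most $1/2$ if $\vv\le\vv_0$ and $h\le c_0\rho_{n,\vv}$, with $\vv_0$ and $c_0$ small. The events $\{|\hat\theta-\theta|<h/2\}$ and $\{|\hat\theta-\theta'|<h/2\}$ are disjoint. Hence the two probabilities in \eqref{lecam} add up to at least $1-\|\bP_\theta-\bP_{\theta'}\|_{\tv}\ge1/2$.

Finally, let $\sigma$ be independent of the law, and take $n\ge(T\vee1)N$. Then $U''=U$, and \eqref{win} gives $\|\Law_X-\Law_{X'}\|_{\tv}\le\frac18+c(\vv+h\sqrt N/\vv)$ on path space. Since $\vv/\sqrt N=\vv^{2/(1+\gamma)}$, the last assertion follows.
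\end{proof}

\section{Proof of Theorem \ref{th2}}\label{sec3}

We first work on one sampling interval, rescaled to unit length and unit noise. In Lemmas \ref{ideal}--\ref{est} all processes are scalar and all constants are absolute. For $u\in[-1,1]$, consider
\begin{equation}\label{lin}
\rd V(t)=\{-a(t)V(t)+u\,g(t,V(t))\}\rd t+\rd B(t),\quad t\in[0,1],\qquad V(0)=x.
\end{equation}
For the equations and the functions $S$ used below, differentiating Girsanov's density in $u$ gives
\begin{equation}\label{score}
\partial_u\E S(V(1))=\E\Big[S(V(1))\int_0^1g(t,V(t))\rd B(t)\Big].
\end{equation}
The first lemma stores information of order $J$ about $u$ in the single value $V(1)$. The bounds on $g$ in terms of $a$ are what will ensure ({\bf A1}).

\begin{lem}\label{ideal}
For every integer $J\ge1$ there are Borel functions $a,g$ and a continuous function $S$ such that
$$2\le a\le c^J,\quad g(t,0)=0,\quad|\partial_xg|\le\frac a2,\quad g^2\le a,\quad\int_0^1\sup_xg(t,x)^2\rd t\le J,\quad|S|\le J,$$
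and $g(t,\cdot)=0$ for $t<3/4$. Moreover, for all $x\in\R$ and $u\in[-1,1]$,
\begin{equation}\label{signal}
\partial_u\E S(V(1))\ge J/c,\qquad\Var S(V(1))\le cJ .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: one scale.} Let $\rd\Phi=-\alpha\sin\Phi\,\rd v+\rd W$, where $W$ is a Brownian motion and $\Phi(0)$ is independent of $W$ and uniform on $[0,2\pi]$. The quantity
$$k(\alpha):=-\E\Big[\cos\Phi(1)\int_0^1\sin\Phi\,\rd W\Big]$$
is continuous in $\alpha$. For $\alpha=0$, It\^o's formula gives
$$\cos\Phi(1)=e^{-1/2}\cos\Phi(0)-\int_0^1e^{-(1-v)/2}\sin\Phi(v)\,\rd W(v),$$
so that $k(0)=1-e^{-1/2}>1/3$. Fix $\beta\in(0,1]$ such that $k\ge1/3$ on $[-\beta,\beta]$.

\emph{Step 2: construction.} Let $P\ge1$ and an integer $Q\ge2$ be absolute constants, to be chosen below, and put $\lambda_j:=Q^{j-1}$. Divide an auxiliary time axis into stages $[v_{j-1},v_j)$, $j=1,\dots,J$, with $v_0=0$. Stage $j$ consists of a pause of length $P\lambda_j^{-2}$, followed by an active interval $\mathcal I_j$ of length $\lambda_j^{-2}$. For $v\in[0,v_J]$ define
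$$A(v):=2+2\sum_{j=1}^J\lambda_j^2\mathbf 1_{\mathcal I_j}(v),\qquad\Lambda(v):=\exp\int_0^vA(w)\rd w,\qquad t(v):=1-\int_v^{v_J}\Lambda(w)^{-2}\rd w.$$
Since $\Lambda(v)\ge e^{2v}$, we have $t(0)\ge3/4$. For $t<t(0)$, let $a=2$ and $g=0$. For $t=t(v)$, let
$$a(t):=A(v)\Lambda(v)^2,\qquad g(t,x):=-\beta\sum_{j=1}^J\mathbf 1_{\mathcal I_j}(v)\,\lambda_j\Lambda(v)\sin\big(\lambda_j\Lambda(v)x\big).$$
Finally, put $S(x):=\sum_{j=1}^J\cos(\lambda_j\Lambda(v_J)x)$. We have $v_J\le2(P+1)$, $\log\Lambda(v_J)=2v_J+2J$ and $\rd v=\Lambda^2\rd t$. The stated bounds on $a,g,S$ follow directly.

The process $Y(v):=\Lambda(v)V(t(v))$ solves
$$\rd Y=-u\beta\sum_{j=1}^J\mathbf 1_{\mathcal I_j}(v)\lambda_j\sin(\lambda_jY)\,\rd v+\rd W,$$
where $\rd W=\Lambda\,\rd B$ defines a Brownian motion in the time $v$. Write
$$Y_j:=Y(v_j),\qquad S_j:=\cos(\lambda_jY_J),\qquad\Sigma_j:=-\beta\int_{\mathcal I_j}\lambda_j\sin(\lambda_jY)\,\rd W .$$
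Then $S(V(1))=\sum_jS_j$ and $\int_0^1g\,\rd B=\sum_j\Sigma_j$. Let $\mathscr G_j$ be the history up to time $t(v_j)$, and let $\mathscr G_{-1}$ be trivial. The $\Sigma_j$ are martingale differences with $\|\Sigma_j\|_2\le1$.

\emph{Step 3: different scales interact weakly.} For $0\le i\le J$, put
$$\Gamma_{ij}:=\E(S_j|\mathscr G_i)-\E(S_j|\mathscr G_{i-1}).$$
If $i>j$, then $\cos(\lambda_jY_{i-1})$ is $\mathscr G_{i-1}$-measurable, so
\begin{equation}\label{late}
\|\Gamma_{ij}\|_2\le\|S_j-\cos(\lambda_jY_{i-1})\|_2\le\lambda_j\sum_{l\ge i}\frac{1+\sqrt{P+1}}{\lambda_l}\le5\sqrt P\,Q^{j-i}.
\end{equation}
To treat $i\le j$, let $\varpi$ be the largest total variation distance between two translates of the law $N(0,P)$ reduced modulo $2\pi$. Then $\varpi\to0$ as $P\to\infty$, and each translate is within $\varpi$ of the uniform law. Fix $j$, and let $H_i(y)$ be the mean of $S_j$ when $Y$ is started from $y$ at time $v_i$.

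For $i<j$, both the drift after time $v_i$ and the function $\cos(\lambda_j\,\cdot)$ have period $2\pi/\lambda_{i+1}$, because $Q$ is an integer. So the mean of $S_j$, as a function of the position at the end of the pause of stage $i+1$, has this period. Its oscillation is at most $\osc H_{i+1}$. During that pause, $\lambda_{i+1}Y$ receives an independent $N(0,P)$ increment. Hence $\osc H_i\le\varpi\osc H_{i+1}$. As $\osc H_j\le2$, we obtain
\begin{equation}\label{early}
|\Gamma_{ij}|\le\osc H_i\le2\varpi^{j-i},\qquad0\le i\le j .
\end{equation}

\emph{Step 4: conclusion.} On $\mathcal I_j$, after time is multiplied by $\lambda_j^2$, the process $\lambda_jY$ solves the equation of Step 1 with $\alpha=u\beta$. Its initial law modulo $2\pi$ is within $\varpi$ of the uniform law. Given the initial value, the mean of $\cos(\lambda_jY_j)\Sigma_j$ lies in $[-1,1]$. Therefore
$$\E[\cos(\lambda_jY_j)\Sigma_j]\ge\beta k(u\beta)-2\varpi\ge\beta/3-2\varpi.$$
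By \eqref{late} with $i=j+1$, replacing $\cos(\lambda_jY_j)$ by $S_j$ changes the left side by at most $5\sqrt P/Q$. For $i\ne j$ we use $|\E(S_j\Sigma_i)|=|\E(\Gamma_{ij}\Sigma_i)|\le\|\Gamma_{ij}\|_2$. Altogether,
$$\sum_{i=1}^J\E(S_j\Sigma_i)\ge\frac\beta3-2\varpi-\frac{5\sqrt P}Q-\sum_{l\ge1}\big(2\varpi^l+5\sqrt P\,Q^{-l}\big).$$
Choose first $P$ and then $Q$ so large that the right side is at least $\beta/6$. Summing over $j$ and using \eqref{score} gives the first bound in \eqref{signal}. By orthogonality, \eqref{late} and \eqref{early},
$$\Var S(V(1))=\sum_{i=0}^J\Big\|\sum_{j=1}^J\Gamma_{ij}\Big\|_2^2\le cJ.\qedhere$$
\end{proof}

To obtain a H\"older drift after rescaling, we truncate \eqref{lin} in a way that preserves monotonicity.

\begin{lem}\label{block}
There is $c_1\ge e$ such that for every integer $J\ge1$ there exist a number $R\in[1,c_1J]$, a Borel function $f$ on $[0,1)\times\R\times[-1,1]$ which is affine in its last variable, and a continuous function $S$, with the following properties.
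\begin{enumerate}
\item[\rm(a)] $f(t,0,u)=0$ and $\sgn(x)f(t,x,u)\le-(|x|\wedge1)$. Both $|f|$ and the Lipschitz constant of $f$ in $x$ are at most $c_1^J$. On each of the sets $x\ge2R$ and $x\le-2R$, the function $f$ depends only on $t$.
\item[\rm(b)] $(x-x')\{f(t,x,u)-f(t,x',u')\}\le c_1(u-u')^2\,\mathbf 1_{\{|x|\vee|x'|<2R\}}$.
\item[\rm(c)] Let $\rd V=f(t,V,u)\rd t+\rd B$ with $V(0)=x$, and put $M(x,u):=\E S(V(1))$. If $|x|\le J+5$, then $\partial_uM(x,u)\ge J/c_1$ and $\Var S(V(1))\le c_1J$.
\end{enumerate}
One may require that $f$ be independent of $u$ for $t<3/4$. If $J=1$, one may instead require that $f$ be independent of $t$.
\end{lem}

\begin{proof}
For the first alternative, take $a,g,S$ from Lemma \ref{ideal}. For the second, take $a=2$, $g(x)=-x$ and $S(x)=-x^2$. Then \eqref{lin} is an Ornstein-Uhlenbeck equation, and
$$\E S(V(1))=-x^2e^{-2(2+u)}-\int_0^1e^{-2(2+u)r}\rd r.$$
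So \eqref{signal} holds in this case too, with $J=1$ and $|x|\le6$.

Let $R:=J+5+c_2J$, with $c_2$ to be chosen. Let $\bar x$ be the projection of $x$ onto $[-2R,2R]$, and put
$$\psi(x):=\sgn(x)\big\{|x|\wedge(2R-|x|)^+\big\},\qquad f(t,x,u):=-a(t)\bar x+u\,g(t,\psi(x)).$$
The function $\psi$ is $1$-Lipschitz and $\psi(x)=\psi(\bar x)$. Hence, for $x>x'$,
$$f(t,x,u)-f(t,x',u')\le-\frac{a(t)}2(\bar x-\bar x')+|u-u'|\big\{|g(t,\psi(x))|\wedge|g(t,\psi(x'))|\big\}.$$
The last term vanishes unless $|x|\vee|x'|<2R$. In that case $\bar x-\bar x'=x-x'$. Multiplying by $x-x'$ and maximizing over this quantity, we get the bound $(u-u')^2\sup_{|y|\le R}g(t,y)^2/(2a(t))$. The supremum factor is at most $1/2$ in the first alternative and $(6+c_2)^2/4$ in the second. This proves (b). Property (a) follows from $2\le a\le c^J$, $g(t,0)=0$ and $|\partial_xg|\le a/2$.

For (c), let $V^\infty$ solve \eqref{lin} with the same $x$ and $B$. The drifts of $V$ and $V^\infty$ point towards the origin, so both processes are bounded by $|x|+2\sup_{t\le1}|B(t)|$. Outside the event $E:=\{2\sup_{t\le1}|B(t)|\ge c_2J\}$ they stay in $[-R,R]$ and coincide. On that set the integrals $\int_0^1g(t,\psi(V))\rd B$ and $\int_0^1g(t,V^\infty)\rd B$ coincide as well.

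These two integrals have $L^4$-norms at most $c\sqrt J$, and $S(V(1))$ and $S(V^\infty(1))$ have $L^4$-norms at most $cJ$, with $c$ independent of $c_2$. By \eqref{score} and H\"older's inequality, the truncation changes the derivative in \eqref{signal} by at most $cJ^{3/2}\PP(E)^{1/2}$. It changes the standard deviation by at most $cJ\PP(E)^{1/4}$. Since $\PP(E)\le2\exp(-c_2^2J^2/8)$, a large absolute $c_2$ gives (c).
\end{proof}

We now repeat this block periodically and estimate $u$ from the values at integer times.

\begin{lem}\label{est}
Extend $f$ to be $1$-periodic in $t$, and let
$$\rd V=f(t,V,u(t))\rd t+\rd B,\qquad V(0)=0,$$
where $u(\cdot)$ is a deterministic Borel function with values in $[-1,1]$. Let $\mathcal K$ be a finite nonempty set of positive integers. Suppose that, for some $u\in[-1,1]$, we have $f(t,\cdot,u(t))=f(t,\cdot,u)$ for all $t\in[k-1,k)$ and $k\in\mathcal K$. There is a function $\hat u$ of $(V(k-1),V(k))_{k\in\mathcal K}$, defined without reference to $u$ or $u(\cdot)$, such that
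$$\E|\hat u-u|^2\le\frac c{J|\mathcal K|}.$$
\end{lem}

\begin{proof}
Let $\mathcal K':=\{k\in\mathcal K:|V(k-1)|\le J+5\}$, and define
$$H(w):=\sum_{k\in\mathcal K'}\{S(V(k))-M(V(k-1),w)\},\qquad w\in[-1,1].$$
If $\mathcal K'$ is nonempty, then $H$ is continuous and strictly decreasing, and we let $\hat u$ be the minimizer of $|H|$. Otherwise we put $\hat u:=0$. The quantity $H(u)$ is a sum of martingale differences, so $\E H(u)^2\le c_1J|\mathcal K|$ by Lemma \ref{block}(c). Moreover,
$$c_1^{-1}J|\mathcal K'|\,|\hat u-u|\le|H(\hat u)-H(u)|\le2|H(u)|.$$
Consequently,
\begin{equation}\label{msq}
\E|\hat u-u|^2\le\frac c{J|\mathcal K|}+4\,\PP\big(|\mathcal K\setminus\mathcal K'|>|\mathcal K|/2\big).
\end{equation}

Suppose that $|V(k)|>J+5$, and let $r$ be the last time before $k$ at which $|V(r)|=1$. By Lemma \ref{block}(a), $|V(k)|\le1-(k-r)+|B(k)-B(r)|$. So, with $l:=\lceil k-r\rceil$, the event
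$$E_{k,l}:=\Big\{\sup_{(k-l)^+\le r\le k}|B(k)-B(r)|\ge J+3+l\Big\}$$
occurs. It follows that $|\mathcal K\setminus\mathcal K'|\le\Xi:=\sum_{l\ge1}\sum_{k\in\mathcal K}\mathbf 1_{E_{k-1,l}}$.

By the reflection principle, $\PP(E_{k,l})\le p_l:=2e^{-J-3-l/2}$, and so $\E\Xi\le|\mathcal K|/4$. The events $E_{k,l}$ and $E_{k',l}$ are independent when $|k-k'|\ge l$. By Minkowski's inequality,
$$(\Var\Xi)^{1/2}\le\sum_{l\ge1}(2l|\mathcal K|p_l)^{1/2}\le c\,(e^{-J}|\mathcal K|)^{1/2}.$$
Chebyshev's inequality now bounds the probability in \eqref{msq} by $ce^{-J}/|\mathcal K|$.
\end{proof}

It remains to rescale and to feed the parameter into $u$ through the law.

\begin{proof}[Proof of Theorem \ref{th2}]
Put $\Delta:=\lceil n/N\rceil\dd$ and $n':=\lfloor T/\Delta\rfloor$. Then
$$\Delta\le T,\qquad\frac T{n\wedge N}\le\Delta\le\frac{2T}{n\wedge N},\qquad n'\ge1\vee\frac{n\wedge N}4 .$$
Let $\mathcal K:=\{k\in\mathbb N:n'/2<k\le n'\}$. To prove \eqref{up1}, use the first alternative of Lemma \ref{block} with
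$$J:=1+\Big\lfloor\frac{\log(1+N/n)}{2\log c_1}\Big\rfloor.$$
To prove \eqref{up2}, use the second alternative, with $J=1$. Put $I:=J|\mathcal K|\ge1$. Then $n\log(1+N/n)\le cI$ in the first case and $n\wedge N\le cI$ in the second. So in both cases it suffices to obtain the risk $c\vv/\sqrt I$.

Let $\omega_1:=\vv I^{1/4}$ and $\omega_2:=\vv$. Define four $\vv^{-1}$-Lipschitz functions $u^l:\R\to[-1,1]$ by
$$u^1(y)+\mathrm iu^2(y):=e^{\mathrm iy/\omega_1},\qquad u^3(y)+\mathrm iu^4(y):=e^{\mathrm iy/\omega_2},$$
and set
\begin{equation}\label{F}
F^l(t,x,y):=\frac\vv{\sqrt\Delta}\,f\Big(\frac t\Delta,\frac x{\vv\sqrt\Delta},u^l(y)\Big).
\end{equation}

We first check the assumptions. With $w:=2R\vv\sqrt\Delta$, Lemma \ref{block}(b) gives
\begin{equation}\label{Fmono}
(x-x')\{F^l(t,x,y)-F^l(t,x',y')\}\le c_1(y-y')^2\,\mathbf 1_{\{|x|\vee|x'|<w\}}.
\end{equation}
As $\mathfrak m$ is $(2/r_1)$-Lipschitz for $\W_2$, ({\bf A1}) follows. Next, $c_1^J\le c_1(1+N/n)^{1/2}$ and $N\Delta\ge T(1+N/n)/2$. By Lemma \ref{block}(a), the $\gamma$-H\"older constant of $F^l$ in $x$ is therefore at most
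\begin{equation}\label{Fhol}
2c_1^J\vv^{1-\gamma}\Delta^{-(1+\gamma)/2}=2c_1^J(N\Delta)^{-(1+\gamma)/2}\le c .
\end{equation}
Together with $F^l(t,0,y)=0$, this gives ({\bf H1}) with $q=0$. Conditions ({\bf A2}) and ({\bf H2}) are trivial.

We now construct the estimator. Since $X^0(t)=\theta t+\vv B^0(t)$, we have $\mathfrak m(\Law_{X_t})=\theta(t\wedge r_1)/r_1$, which equals $\theta$ for $t\ge T/4$. The preliminary estimator $\theta_0:=X^0(T)/T$ satisfies $\|\theta_0-\theta\|_4\le c\vv$. This already proves \eqref{up2} when $n'=1$.

In all other cases Lemma \ref{est} applies to $V(t):=X^l(\Delta t)/(\vv\sqrt\Delta)$, with $u=u^l(\theta)$. Indeed, if $n'\ge2$, then $(k-1)\Delta\ge T/4$ for $k\in\mathcal K$. If $n'=1$, then $\Delta>T/2$, and in the first alternative $F^l$ does not depend on $y$ before time $3\Delta/4>T/4$. Since $\Delta$ is a multiple of $\dd$, the required values of $V$ are observed. We thus obtain complex-valued statistics $z_1,z_2$ with
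$$\|z_j-e^{\mathrm i\theta/\omega_j}\|_2\le cI^{-1/2},\qquad j=1,2.$$

For $j=1,2$, let $\theta_j$ be a point of the lattice $\omega_j(\arg z_j+2\pi\mathbb Z)$ nearest to $\theta_{j-1}$, with $\arg0:=0$. We claim that
\begin{equation}\label{unwrap}
|\theta_j-\theta|\le2\pi\omega_j|z_j-e^{\mathrm i\theta/\omega_j}|+2|\theta_{j-1}-\theta|^2/\omega_j .
\end{equation}
To see this, let $\theta^*$ be a lattice point nearest to $\theta$, and put $e_1:=|\theta^*-\theta|$ and $e_0:=|\theta_{j-1}-\theta|$. The angle between $z_j$ and a unit complex number is at most $\pi$ times their distance, so $e_1\le\pi\omega_j|z_j-e^{\mathrm i\theta/\omega_j}|$. This settles the case $\theta_j=\theta^*$. If $\theta_j\ne\theta^*$, then $e_0+e_1\ge\pi\omega_j$ and $|\theta_j-\theta|\le e_1+2e_0$. Now either $e_0\ge\omega_j$, in which case $e_0\le e_0^2/\omega_j$, or $e_0<\omega_j$, in which case $2e_0\le e_1$. This proves \eqref{unwrap}.

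Applying \eqref{unwrap} twice, we get
$$\|\theta_1-\theta\|_2\le c\big(\omega_1I^{-1/2}+\vv^2/\omega_1\big)\le c\vv I^{-1/4},\qquad\E|\theta_2-\theta|\le c\vv I^{-1/2}.$$
Taking for $\hat\theta_{n,\vv}$ the projection of $\theta_2$ onto $\overline\Theta$ (or of $\theta_0$, in the exceptional case above) completes the proof.
\end{proof}

\section{Proof of Example \ref{exa}}\label{sec4}

\begin{proof}[Proof of Example \ref{exa}]
We place the drifts of Theorem \ref{th2} on disjoint shells around the origin. The argument is the same for the two versions of the example, and we omit the index $l$.

Let $F_j$ and $w_j$ be given by \eqref{F} and \eqref{Fmono} for the pair $(\vv_j,n_j)$. By Lemma \ref{block}(a) and \eqref{Fhol}, the functions $F_j$ are uniformly $\gamma$-H\"older in $x$, vanish at $x=0$, satisfy $xF_j\le0$, and are constant in $x$ on $[w_j,\infty)$ and on $(-\infty,-w_j]$. In particular, $|F_j|\le cw_j^\gamma$. Also $w_j\le c\vv_j\log(2/\vv_j)\to0$.

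Put $\kappa_j:=\vv_j^{3/\gamma}$. By choosing a subsequence inductively, we may assume that for $j\ge2$,
\begin{equation}\label{lac}
\kappa_j+w_j<\kappa_{j-1},\qquad w_j\le\frac{w_{j-1}}2,\qquad\PP\Big(2\vv_j\sup_{t\le T}|B^1(t)|>\kappa_{j-1}\Big)\le\vv_j^6 .
\end{equation}
Define
$$s_j(x):=\sgn(x)(|x|-\kappa_j)^+,\qquad\widetilde F_j(t,x,y):=F_j(t,s_j(x),y),\qquad F:=\sum_{j\ge1}\widetilde F_j .$$
The series converges uniformly. So $F$ is bounded and continuous in $(x,y)$, vanishes at $x=0$, and satisfies $xF\le0$.

To verify ({\bf A1}), let $x>x'$. If $s_j(x)\ge0\ge s_j(x')$, then $\widetilde F_j(t,x,y)\le0\le\widetilde F_j(t,x',y')$. Otherwise $s_j(x)$ and $s_j(x')$ are nonzero and of the same sign, and then $s_j(x)-s_j(x')=x-x'$. By \eqref{Fmono}, in both cases
$$(x-x')\{\widetilde F_j(t,x,y)-\widetilde F_j(t,x',y')\}\le c_1(y-y')^2\,\mathbf 1_{\{\kappa_j<|x|<\kappa_j+w_j\}}.$$
The shells on the right are disjoint by \eqref{lac}. Summing over $j$ gives ({\bf A1}).

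To verify ({\bf H1}), let $0\le x'<x$. The difference $\widetilde F_j(t,x,y)-\widetilde F_j(t,x',y)$ vanishes unless the interval $[\kappa_j,\kappa_j+w_j]$ meets $[x',x]$. At most two such intervals are not contained in $[x',x]$, and each of them contributes at most $c(x-x')^\gamma$. The others have $w_j\le x-x'$, and by \eqref{lac} they contribute in total at most $c\sum w_j^\gamma\le c(x-x')^\gamma$. The negative half-line is treated in the same way, and points of opposite signs are compared through the origin. So $F$ is $\gamma$-H\"older in $x$, and ({\bf H1}) holds.

Now fix $j\ge2$ and take $\vv=\vv_j$. Let $X$ solve \eqref{sys} with the functions $F$, and let $X^{(j)}$ solve it with the functions $F_j$. In both systems the argument $\mathfrak m$ equals $\theta(t\wedge r_1)/r_1$. The functions $\widetilde F_i$ with $i<j$ vanish for $|x|\le\kappa_{j-1}$, and $\sum_{i>j}w_i^\gamma\le c\kappa_j^\gamma$. Therefore
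$$|F-F_j|(t,x,y)\le c\kappa_j^\gamma+c\,\mathbf 1_{\{|x|>\kappa_{j-1}\}}.$$
Since $xF\le0$, we have $\sup_{t\le T}|X^l(t)|\le2\vv_j\sup_{t\le T}|B^l(t)|$ for $l=1,\dots,4$. By \eqref{gir} and \eqref{lac},
$$\|\Law_X-\Law_{X^{(j)}}\|_{\tv}^2\le c\vv_j^{-2}\big(\kappa_j^{2\gamma}+\vv_j^6\big)\le c\vv_j^4,$$
uniformly in $\theta$. The estimator of Theorem \ref{th2} takes values in the bounded set $\overline\Theta$. So its risk increases by at most $c\vv_j^2$ when it is applied to $X$ instead of $X^{(j)}$. Both rates in Theorem \ref{th2} are at least $\vv/\sqrt N\ge\vv^2$, and the claimed bounds follow.

Finally, whichever law is inserted into the drift, the only part of the least squares contrast that involves $\theta$ is
$$\vv^{-2}\dd^{-1}\sum_{k=1}^n\big|X^0(t_k)-X^0(t_{k-1})-\theta\dd\big|^2.$$
Its minimizer is $X^0(T)/T$.
\end{proof}

\end{document}
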